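# The Optimal Sparsity of Image Matching for Relative Pose Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detector-based matchers reduce each image before seeing the other one, and detector-free matchers do not. This paper determines the cost of that restriction in a probabilistic model of two partially overlapping views with $N$ features each. We prove a lower bound that holds for every feature extractor and every matcher. For Gaussian descriptors with cross-view correlation $\rho$, recovering the relative pose at pixel accuracy takes $N^{(1-\rho)/2}$ bits per image, up to logarithmic factors. For $\rho>1/3$ the optimum is $\Theta\big(N^{(1-\rho)/2}(\log N)^{1+\rho/2}\big)$, and it is attained by thresholding a score and matching descriptors. If one image stays dense, $O(\log N)$ bits from the other suffice. For $\rho^2\ge1/3$ we also determine the exact trade-off between the sparsity exponents of the two images.

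## I. Introduction

Image matchers differ in when they discard information. Detector-based pipelines [1]–[3] extract a short list of keypoints from each image separately. Detector-free pipelines [4] compare the full feature maps first. The former are cheaper, and the latter are more reliable under large changes of appearance.

Fan and Lang [5] connect the two families. They treat keypoints as random samples and show that attention reweighted by detection probabilities is the limit of sparse matching. They also train a score head that prunes each feature map before a frozen dense matcher sees it. Their aim is to adapt the sparsity to the difficulty of the image pair. In their experiments, accuracy drops markedly under strong pruning.

This raises a question that a limit theorem cannot answer: *how sparse can matching be at a given difficulty?* The loss under pruning might be a defect of present networks, or it might be unavoidable.

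Counting repeated keypoints does not settle the question. A learned extractor sees the whole image. It can select points by their surroundings, and it can encode discarded regions in its descriptors and weights. The matcher can then estimate the pose without forming any correspondence. For cyclic translations of a signal such methods work very well, since a few Fourier phases reveal the shift. A lower bound for camera pose has to exclude all of them.

We do this by allowing each extractor to be an arbitrary function with an $m$-bit output, and the matcher to be an arbitrary function of the two outputs. Our contributions are the following.

- We bound the success probability of every such scheme in terms of the repeatability of the best *pointwise* detector, which looks at one descriptor at a time. The bound holds for every descriptor distribution.
- We show that the classical detect-and-match pipeline is optimal. For Gaussian descriptors this gives the exponent $(1-\rho)/2$ for all $0<\rho<1$, and the exact order for $\rho>1/3$. The budget is exponentially larger than that of sparse-to-dense matching.
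- For $\rho^2\ge1/3$, we prove that the boundary between sufficient and insufficient budgets $(N^a,N^b)$ is $\arcsin\sqrt a+\arcsin\sqrt b=\arccos\rho$.

## II. Related Work

### A. Detector-Based Matching

SuperPoint [1] and DISK [6] learn detectors, and SuperGlue [2] and LightGlue [3] learn to match their outputs. Cieslewski et al. [7] ask how few keypoints yield enough inliers for a pose, and they measure this number for particular detectors. We determine its optimum in a statistical model, over a class that also contains extractors without keypoints.

### B. Detector-Free Matching

LoFTR [4] omits detection. S2DNet [8] detects in one image only, so that detections need not repeat. A recent benchmark [9] reports that pose accuracy improves with matching density. Dense matches can be summarized compactly once they are known [10], and pose can also be estimated from moments without correspondences [11]. To our knowledge, no previous result separates sparse from dense matching for arbitrary extractors.

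### C. Estimation under Communication Constraints

Statistical limits for image alignment [12] assume access to the full images. Hadar et al. [13] bound the communication needed to estimate the correlation of aligned samples. Weiss et al. [14] estimate a time delay when only one of two signals is compressed. Gaps between one-way and simultaneous communication are known for specially constructed problems [15].

The repeatability of a pointwise Gaussian detector is given by Borell's theorem [16]. The resulting exponents are familiar from common randomness extraction [17] and near-neighbor search [18]. Our contribution is the proof that no other use of the images does better. The proof draws on information bounds per coordinate [15], the separation of concentrated from diffuse information as in [19], smoothing estimates of the kind known for the Radon transform [20], and Poisson perturbation formulas [21].

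## III. Methodology

We describe the model, state the lower bound, and then give matching schemes. All proofs are in the Appendix.

### A. Preliminaries

**Cameras.** Two calibrated spherical cameras have their centers on the third coordinate axis. Write directions as
$$\mathbf n(\varphi,h)=\big(\sqrt{1-h^2}\cos\varphi,\ \sqrt{1-h^2}\sin\varphi,\ h\big).$$
The azimuth $\varphi$ labels the epipolar plane. The measures $d\varphi$ on the circle and $dh$ on $[-1,1]$ are uniform with mass one. They induce the uniform law $\sigma$ on the sphere $S^2$.

The orientations $R_A,R_B$ are independent and uniform in $SO(3)$. The essential matrix is $\mathbf E=R_AJR_B^\top$, where $Jv=e_3\times v$. The *pose error* of an estimate $\hat{\mathbf E}$ is $\min_\pm\|\hat{\mathbf E}\pm\mathbf E\|_F$. Since $N$ features are about $N^{-1/2}$ apart, we call this error level *pixel accuracy*.

**Appearance.** A scene point has a latent appearance $Z\sim\lambda$. Its descriptors $X,X'$ in the two views are conditionally i.i.d. given $Z$, with marginal law $\mu$. This appearance model is arbitrary and may depend on $N$. In the *Gaussian model*, $Z$ is standard normal in $\mathbb R^d$, and each descriptor is $\sqrt\rho\,Z$ plus independent $\mathcal N(0,(1-\rho)I_d)$ noise. Smaller $\rho$ means a harder pair.

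**Scene.** A feature is a pair $y=(p,x)$ of a direction and a descriptor. Let $Q=\sigma\otimes\mu$. The scene has finitely many depth layers $\ell$, each with a weight $w_\ell>0$ and nondegenerate intervals $I_\ell,I'_\ell\subset[-1,1]$. We take $I_\ell$ above $I'_\ell$, so that corresponding rays meet.

Layer $\ell$ contains a Poisson number of covisible points, with mean $Nw_\ell$. Each point independently receives a uniform azimuth $\varphi$, uniform heights $h\in I_\ell$ and $h'\in I'_\ell$, and descriptors $X,X'$. It appears as
$$(R_A\mathbf n(\varphi,h),X)\ \text{ in image }A,\qquad (R_B\mathbf n(\varphi,h'),X')\ \text{ in image }B.$$
The overlap is partial: for some $\kappa<1$,
$$\sum_\ell w_\ell\frac{\mathbf 1_{I_\ell}}{|I_\ell|}\le\kappa,\qquad \sum_\ell w_\ell\frac{\mathbf 1_{I'_\ell}}{|I'_\ell|}\le\kappa, \tag{1}$$
where $|I|=\int_I dh$. Each image is completed by an independent Poisson process of unmatched features, so that its total intensity is $NQ$. Thus each image is an unordered set of about $N$ features and says nothing about the pose on its own.

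We take $N\ge3$. Constants $c,C>0$ depend only on $\kappa$ and the layers, unless stated otherwise.

**Definition 1.** A *scheme* with budgets $m_A,m_B\ge1$ consists of extractors $M_A(A)$ and $M_B(B)$, with at most $2^{m_A}$ and $2^{m_B}$ possible values, and an estimator $\hat{\mathbf E}(M_A,M_B)$. These are arbitrary measurable maps and may share a random seed. Let $p(\varepsilon)$ be the probability that the pose error is at most $\varepsilon$. Let $m^*(\varepsilon)$ be the least integer $m$ for which some scheme with budgets $(m,m)$ has $p(\varepsilon)\ge1/2$.

### B. A Lower Bound for All Extractors

A pointwise detector keeps a feature with a probability $g(x)$ that depends only on its descriptor.

**Definition 2.** For $\eta>0$, the *repeatability profile* and its envelope are
$$\Gamma(\eta)=\sup\{\mathbb E\,g(X)g(X'):0\le g\le1,\ \mathbb E\,g(X)\le\eta\},\qquad \Gamma^*(\eta)=\sup_{t\ge\eta}(\eta/t)^{3/2}\,\Gamma(t).$$

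The best pointwise detector with $k$ keypoints per image retains on the order of $N\Gamma(k/N)$ true correspondences. The envelope equals $\Gamma$ when the repeatability rate $\Gamma(\eta)/\eta$ falls no faster than $\sqrt\eta$.

**Theorem 1.** *Consider any appearance model and any scheme with budgets $(m,m)$.*

*(a) For all $\varepsilon>0$ and $\Lambda\ge e^2$,*
$$p(\varepsilon)\le C\sqrt{\varepsilon\Lambda m}+CN\,\Gamma^*\!\Big(\frac{m}{N\log\Lambda}\Big). \tag{2}$$

*(b) If $\Gamma(t)\le t^{3/2}$ for all $t$, then also*
$$p(\varepsilon)\le C\sqrt{\varepsilon m}+C(\log N)^3\Big(N\,\Gamma\Big(\frac mN\Big)+\frac m{\sqrt N}\Big). \tag{3}$$

The two terms correspond to two kinds of information. Diffuse information about a feature is spread over many possible epipolar geometries, because the extractor does not know its epipole. It cannot resolve the pose below order $1/m$. Concentrated information helps only when both extractors have it about the same scene point. The main difficulty is that extractors could use the rest of the image to agree on such points. Lemma 4 in the Appendix limits this gain.

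### C. Optimal Sparse Matching

**Definition 3.** An appearance model is *distinctive* if descriptors have an $O(\log N)$-bit code and there is a test on pairs of codes with two properties. It rejects $(X,X')$ with probability at most $N^{-3}$, and it accepts two independent descriptors with probability at most $N^{-3}$.

The Gaussian model is distinctive when $d\ge C_\rho\log N$. Corresponding coordinates have equal signs with probability $1-\arccos(\rho)/\pi>1/2$, so Hoeffding's inequality applies to the first $\lceil C_\rho\log N\rceil$ signs. We assume this dimension from now on.

**Theorem 2.** *Let the appearance model be distinctive. Let $g_A,g_B$ be pointwise detectors with $N\,\mathbb E\,g_A(X)g_B(X')\ge C$, and put $k_A=N\,\mathbb E g_A(X)$ and $k_B=N\,\mathbb E g_B(X)$. For large $N$ and $0<\varepsilon\le1$, descriptor matching followed by the eight-point algorithm [22] achieves $p(\varepsilon)\ge0.9$ with budgets $O(k_A\log(N/\varepsilon))$ and $O(k_B\log(N/\varepsilon))$.*

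Together, Theorems 1 and 2 determine the optimal budget.

**Theorem 3.** *Fix $\tau\ge1/2$, let $\varepsilon=N^{-\tau}$, and let $N$ be large. Constants may also depend on $\tau$, on $\rho$, and on the constants in the hypotheses.*

*(a) Suppose the model is distinctive and $\Gamma^*=O(\Gamma)$ uniformly. With $k(t)=\inf\{k:N\Gamma(k/N)\ge t\}$,*
$$c\,k(c)\log N\le m^*(\varepsilon)\le C\,k(C)\log N.$$

*(b) In the Gaussian model with $1/3<\rho<1$,*
$$m^*(\varepsilon)=\Theta\big(N^{(1-\rho)/2}(\log N)^{1+\rho/2}\big).$$

*(c) In the Gaussian model with $0<\rho\le1/3$,*
$$N^{(1-\rho)/2}(\log N)^{-4}\le m^*(\varepsilon)\le CN^{(1-\rho)/2}(\log N)^{1+\rho/2}.$$

### D. Sparsity Transfer

Take $g_A=C/N$ and $g_B=1$ in Theorem 2. When $B$ stays dense, $O(\log N)$ bits from $A$ suffice at every fixed $\rho>0$. The polynomial budget in Theorem 3 therefore comes from reducing *both* images separately. The next theorem describes the transition between these regimes.

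**Theorem 4.** *Consider the Gaussian model with $1/\sqrt3\le\rho<1$. Fix $a,b\in(0,1)$ and $\tau\ge1/2$. Let $\varepsilon=N^{-\tau}$, and let the budgets be $(N^a,N^b)$. If*
$$\arcsin\sqrt a+\arcsin\sqrt b>\arccos\rho,$$
*then some scheme has $p(\varepsilon)\ge0.9$ for large $N$. If the reverse strict inequality holds, then $p(\varepsilon)\to0$ uniformly over all schemes.*

The boundary passes through $a=b=(1-\rho)/2$. As $a\to0$, the exponent required of the other image tends to $1-\rho^2$.

## IV. Analysis

### A. Consequences for Existing Matchers

A detector followed by SuperGlue or LightGlue is a scheme in the sense of Definition 1. So is the pruned and reweighted LoFTR of [5], because its score head sees one feature map at a time. The budget counts everything passed to the matcher: coordinates, descriptors, weights, and any windows used for refinement.

In the Gaussian model with $N^{o(1)}$ bits per token, all these methods need $N^{(1-\rho)/2-o(1)}$ tokens for pixel accuracy, however they are trained. The transition is abrupt. For $m\le N^{(1-\rho)/2}(\log N)^{-4}$, Theorem 1 gives an error of at least $c/m$ with probability above $1/2$. A polylogarithmic factor more allows any fixed polynomial accuracy.

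One exchange between the images removes the obstacle. Image $A$ sends a constant number of features, and image $B$ returns their matches. In this model, pruning after such an exchange needs exponentially fewer bits than pruning before it.

### B. Scope

The lower bounds remain valid under cropping, pixel noise and quantization, since an extractor can simulate these. For a pose prior with bounded density, the bounds on $p(\varepsilon)$ are multiplied by the density bound.

The results are asymptotic, and we report no experiments. The model assumes independent features, partial overlap and depth variation. It does not cover planar scenes or single-image cues to the pose. A logarithmic gap remains for $\rho\le1/3$, and the converse in Theorem 4 is not proved for $\rho^2<1/3$. We do not claim that the error $1/m$ is attainable below the threshold.

## V. Conclusion

We determined how far two images can be reduced separately while their relative pose remains recoverable. In the Gaussian model, the budget has exponent $(1-\rho)/2$, and thresholding a score attains it. Global context, reweighting and correspondence-free estimation cannot lower this exponent. It is lowered by more stable descriptors, or by letting the images interact before pruning.

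## Appendix

### Proof of Theorem 1

By averaging, we may fix the shared seed. Dividing $g$ by $t\ge1$ shows that $\Gamma(t\eta)\le t^2\Gamma(\eta)$. Also, $\Gamma^*$ is nondecreasing and $\Gamma^*(t\eta)\le t^{3/2}\Gamma^*(\eta)$. We use these facts to absorb constants in arguments.

**Notation.** The *skeleton* of a covisible point is $s=(\varphi,\ell,Z)$. The skeletons form a Poisson process $\Phi$ of intensity $N\nu$, where $\nu=d\varphi\otimes\sum_\ell w_\ell\delta_\ell\otimes\lambda$ has mass at most one. Conditional expectations given $\Phi$ are defined for every finite configuration by generating the image from it.

We describe camera $A$ and write $R=R_A$. Primes denote the same objects for camera $B$. Put
$$Sg(z)=\mathbb E[g(X)\mid Z=z],\qquad \mathcal A_Rg(\varphi,\ell)=\frac1{|I_\ell|}\int_{I_\ell}g(R\mathbf n(\varphi,h))\,dh,\qquad T_R=\mathcal A_R\otimes S.$$
Thus $T_Rf(s)$ is the mean of $f$ at the feature generated from $s$, and $\|Sg\|_2^2=\mathbb E\,g(X)g(X')$. By (1) and Jensen's inequality, $T_R:L^2(Q)\to L^2(\nu)$ is a contraction.

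Unmarked norms and inner products are those of $L^2$. For a function $W=\sum_nW_ne^{in\varphi}$, possibly with values in a Hilbert space, set
$$[W]^2=\sum_n|n|\,\|W_n\|^2,\qquad \|W\|_\theta^2=\sum_n|e^{in\theta}-1|\,\|W_n\|^2.$$
Let $\Delta_\theta W=W(\cdot+\theta)-W$. For $\theta\ge0$, Parseval's identity gives
$$|\langle W,\Delta_\theta W'\rangle|\le\|W\|_\theta\|W'\|_\theta,\qquad \|W\|_\theta^2\le\min(2\|W\|^2,\theta[W]^2),\qquad \|\Delta_{\pm\theta}W\|^2\le2\theta[W]^2. \tag{4}$$

Let $\gamma=(1-\kappa)/2$. The unmatched features have intensity at least $2\gamma NQ$, so we can write
$$A=\mathcal C^\circ+\Pi^\circ+\Pi.$$
Here $\Pi^\circ$ and $\Pi$ are Poisson processes of intensity $\gamma NQ$, independent of each other and of everything else. We call $\mathcal C=\mathcal C^\circ+\Pi^\circ$ the *context*. For every $R$, the process $\mathcal C^\circ$ is Poisson with intensity $\kappa NQ$. Hence $\mathcal C^\circ$ and $\mathcal C$ are independent of $R$.

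**Lemma 1 (random epipoles).** *Let $R$ be uniform in $SO(3)$.*

*(a) $\mathbb E[\mathcal A_Rg]^2\le C\|g\|^2$ and $\mathbb E[T_Rf]^2\le C\|f\|^2$.*

*(b) $\mathbb E\|\mathcal A_Rg\|^2\le C\|g\|_{4/3}^2$.*

*(c) If $0\le u\le1$ and $\int u\,dQ\le\eta$, then $\mathbb E\|T_Ru\|^2\le C\Gamma^*(\eta)$.*

*Proof.* It suffices to treat one interval $I$. Write $h=\cos\vartheta$.

(a) Expand $g\circ R=\sum a_{kn}(R)Y_{kn}$ in orthonormal spherical harmonics of degree $k$ and order $|n|\le k$. By Schur orthogonality, the $a_{kn}$ are orthogonal in $L^2(SO(3))$, and $\mathbb E|a_{kn}|^2=\|g_k\|^2/(2k+1)$. Here $g_k$ is the degree-$k$ part of $g$. The addition theorem then gives
$$\mathbb E[\mathcal A_Rg]^2\le C\sum_k\|g_k\|^2\,k\int_I\!\int_IP_k(\cos(\vartheta-\tilde\vartheta))\,dh\,d\tilde h.$$
The Legendre polynomials satisfy
$$P_k(\cos\delta)=\sum_{i=0}^k\beta_i\beta_{k-i}\cos((k-2i)\delta),\qquad \beta_i=4^{-i}\binom{2i}{i}\le(i+1)^{-1/2}.$$
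Put $j=k-2i$. If $|j|\le k/2$, then $k\beta_i\beta_{k-i}\le4$. Otherwise $k\beta_i\beta_{k-i}\le\sqrt k\le\sqrt{2|j|}$. Integration by parts bounds $\int_I\cos(j\vartheta)\,dh$ and $\int_I\sin(j\vartheta)\,dh$ in absolute value by $C/(1+|j|)$. The coefficient of $\|g_k\|^2$ is therefore at most $C\sum_j(1+|j|)^{-3/2}\le C$.

For $T_R$, apply this to each $f(\cdot,x)$ and use that $S$ is a contraction.

(b) We may assume $g\ge0$ and enlarge $I$ to $[-1,1]$. The left side is then at most $C\,\mathbb E\,g(p)g(\tilde p)$, where $(p,\tilde p)$ is a rotation-invariant pair at angle $\delta=|\vartheta-\tilde\vartheta|$. This angle has density at most $(\pi-\delta)/2$. For two independent uniform points its density is $(\sin\delta)/2$. So the pair has density at most $(\pi-\delta)/\sin\delta\le\pi/|p-\tilde p|$ with respect to $\sigma\otimes\sigma$. Now apply the Hardy–Littlewood–Sobolev inequality on $S^2$ [23]:
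$$\iint\frac{g(p)g(\tilde p)}{|p-\tilde p|}\,d\sigma\,d\sigma\le C\|g\|_{4/3}^2.$$

(c) Let $\bar u(p)=\int u(p,x)\,d\mu(x)$. Minkowski's inequality gives $\|T_Ru(\varphi,\ell,\cdot)\|_{L^2(\lambda)}\le\mathcal A_R\sqrt{\Gamma(\bar u)}$. By (b),
$$\mathbb E\|T_Ru\|^2\le C\Big(\int\Gamma(\bar u)^{2/3}d\sigma\Big)^{3/2}.$$
Finally, $\Gamma(t)^{2/3}\le\Gamma^*(\eta)^{2/3}(1+t/\eta)$ for all $t\ge0$. ∎

**Lemma 2 (information about one feature).** *Let $M$ be a possibly randomized map from configurations to a finite set, and let $H$ be the entropy of $M(\Pi)$. Put $F_i(y)=\mathbb P(M(\Pi+\delta_y)=i)$ and $q_i=\int F_i\,dQ$, omitting outputs with $q_i=0$. For $\Lambda\ge e^2$ there is a decomposition $F_i=q_i+f_i+u_i$ with $u_i\ge0$, $\sum_iu_i\le1$, and*
$$\sum_i\frac{\|f_i\|^2}{q_i}\le\frac{C\Lambda H}N,\qquad \sum_i\int u_i\,dQ\le\frac{CH}{N\log\Lambda}.$$

*Proof.* Let $y\sim Q$ be independent of $\Pi$, and let $H_n$ be the entropy of $M$ on $n$ i.i.d. features. Given $|\Pi|=n-1$, the input $\Pi+\delta_y$ consists of $n$ i.i.d. features. Their mutual informations with the output are equal and sum to at most $H_n$. Since $\mathbb P(|\Pi|=n-1)/n=\mathbb P(|\Pi|=n)/(\gamma N)$,
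$$\mathsf I\big(y;M(\Pi+\delta_y)\big)\le\sum_{n\ge1}\mathbb P(|\Pi|=n-1)\frac{H_n}n\le\frac H{\gamma N}.$$
The left side equals $\sum_iq_i\int\chi(F_i/q_i)\,dQ$, where $\chi(t)=t\log t-t+1\ge0$. Let $f_i$ and $u_i$ be the restrictions of $F_i-q_i$ to $\{F_i\le\Lambda q_i\}$ and its complement. The claims follow from $(t-1)^2\le2\Lambda\chi(t)$ for $t\le\Lambda$, and $t\log\Lambda\le2\chi(t)$ for $t>\Lambda$. ∎

Let $\Phi^\theta$ be $\Phi$ with every azimuth increased by $\theta$. In $\Phi^{\theta,t}$, each point is shifted independently with probability $t$. Both have the same law as $\Phi$.

**Lemma 3 (shifting one point at a time).** *For bounded Hilbert-valued functions $G,G'$ of a configuration,*
$$\mathbb E\langle G(\Phi),G'(\Phi^\theta)-G'(\Phi)\rangle=N\int_0^1\mathbb E\big\langle G(\Phi+\delta_\bullet),\ \Delta_\theta G'(\Phi^{\theta,t}+\delta_\bullet)\big\rangle_{L^2(\nu)}\,dt,$$
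*where $\bullet$ is the added skeleton, on which $\Delta_\theta$ acts.*

*Proof.* Given $\Phi$, the mean of $\langle G(\Phi),G'(\Phi^{\theta,t})\rangle$ is a polynomial in $t$. Its derivative is the sum over $s\in\Phi$ of the mean change caused by shifting $s$. Apply the Mecke formula $\mathbb E\sum_{s\in\Phi}F(s,\Phi-\delta_s)=N\int\mathbb EF(s,\Phi)\,d\nu(s)$ [21] and integrate over $t$. ∎

Let $O_\theta$ be the rotation by $\theta$ about $e_3$. The unmatched intensity is invariant under this rotation. Hence the inputs $(\Phi^\theta,R)$ and $(\Phi,RO_\theta)$ generate images, and contexts, with the same law.

**Lemma 4 (detectors that use context).** *Let $u=u^{\mathcal C}$ be a function of a feature that depends measurably on the context. Suppose $0\le u\le1$ and $\int u\,dQ\le\eta$ for every context. Put $U(\Phi)=\mathbb E(T_Ru\mid\Phi)$. Then*
$$\mathbb E\|U\|^2\le C\Gamma^*(\eta).$$
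*If $\Gamma(t)\le t^{3/2}$ for all $t$ and $1/N\le\eta\le1$, then also*
$$\mathbb E\|U\|^2\le C(\log N)^3\big(\Gamma(\eta)+\eta/\sqrt N\big).$$

*Proof.* The first bound follows from Jensen's inequality and Lemma 1(c), because $\mathcal C$ is independent of $R$. For the second, put $L=\log N$ and split $U$ by frequency.

*Zero and high frequencies.* We have $0\le U_0\le C\,Sg$ for $g(x)=\mathbb E(\int u(p,x)\,d\sigma(p)\mid\Phi)$. So $\|U_0\|^2\le C\Gamma(\eta)$. By Lemma 1(a),
$$\sum_{|n|\ge N}\mathbb E\|U_n\|^2\le\mathbb E[U]^2/N\le C\eta/N.$$

*One dyadic block.* Let $\mathcal P$ project onto the frequencies $\omega\le|n|<2\omega$, where $\omega\ge1$ is a power of two. Put $G=\mathcal PU$ and $\theta=1/\omega$.

We have $T_{RO_\theta}u(\varphi)=T_Ru(\varphi+\theta)$, and $RO_\theta$ is uniform. Therefore $U(\Phi^\theta)(\varphi+\theta)=U(\Phi)(\varphi)$, that is, $U_n(\Phi^\theta)=e^{-in\theta}U_n(\Phi)$. On the block, $1-\cos n\theta\ge1-\cos1$. Lemma 3, (4) and the Cauchy–Schwarz inequality give
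$$\mathbb E\|G\|^2\le C\,\big|\mathbb E\langle G(\Phi),G(\Phi^\theta)-G(\Phi)\rangle\big|\le CN\,\mathbb E\|G(\Phi+\delta_\bullet)\|_\theta^2. \tag{5}$$
The last seminorm is taken in the azimuth of the added point.

Define $F(y_0,y)=\mathbb E\big(u^{\mathcal C^\circ+\Pi^\circ+\delta_y}(y_0)\mid\mathcal C^\circ\big)$. Then
$$G(\Phi+\delta_\bullet)=\mathbb E\big((\mathcal PT_R\otimes T_R)F\mid\Phi\big).$$
By Jensen's inequality and the independence of $\mathcal C^\circ$ and $R$, it suffices to bound $\mathbb E_R\|(\mathcal PT_R\otimes T_R)F\|_\theta^2$ for each fixed $\mathcal C^\circ$.

Put
$$q(y_0)=\int F(y_0,y)\,dQ(y),\qquad q^\circ(y_0)=\mathbb E_{\Pi^\circ}u^{\mathcal C^\circ+\Pi^\circ}(y_0),\qquad r=\max(q,q^\circ,\eta).$$
Then $1/N\le r\le1$ and $\int r\,dQ\le3\eta$. For each $y_0$, consider the random bit that equals one with probability $u^{\mathcal C^\circ+\Pi^\circ}(y_0)$. Its entropy is at most $r\log(e/r)\le CLr$. Lemma 2, applied to this bit with $\Lambda=e^2$, yields $F=q(y_0)+f+v$ with
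$$\|f(y_0,\cdot)\|\le Cr(y_0)\sqrt{L/N},\qquad 0\le v\le1,\qquad \int v(y_0,\cdot)\,dQ\le Cr(y_0)L/N.$$
We bound the three parts separately.

- The part $q(y_0)$ does not depend on the added point, so its seminorm is zero.

- For $v$, use that $\mathcal PT_R$ is a contraction in the first variable, and apply Lemma 1(c) in the second. The hypothesis implies $\Gamma^*(t)\le t^{3/2}$, so
$$\mathbb E_R\|(\mathcal PT_R\otimes T_R)v\|_\theta^2\le2\int\mathbb E_R\|T_Rv(y_0,\cdot)\|^2\,dQ(y_0)\le C\eta(L/N)^{3/2}.$$

- For $f$, fix a frequency $n$ and the coordinates $(\ell,z)$ in the first variable. The corresponding Fourier coefficient of $(T_R\otimes T_R)f$ is an integral of $\mathbb E\big(T_Rf((p_0,X),\cdot)\mid Z=z\big)$ over $p_0\sim\sigma$, against a weight of modulus at most $C$. Take $[\,\cdot\,]$ in the second variable and then the $L^2$ norm in $R$. Minkowski's inequality and Lemma 1(a) bound the result by $C\sqrt{L/N}\,S\bar r(z)$, where $\bar r(x)=\int r(p,x)\,d\sigma(p)$. The block has $2\omega$ frequencies and $\theta=1/\omega$, so
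$$\mathbb E_R\|(\mathcal PT_R\otimes T_R)f\|_\theta^2\le C\theta\omega\,(L/N)\|S\bar r\|^2\le C(L/N)\,\Gamma(3\eta).$$

By (5), each block contributes at most $C(L\Gamma(\eta)+L^{3/2}\eta/\sqrt N)$. Summing the $O(L)$ blocks with $\omega<N$ proves the lemma. ∎

**Comparing two poses.** Let $\mathbb P_\theta$ be the law of $(M_A,M_B)$ under the orientations $(R_A,R_BO_\theta)$. For each context, apply Lemma 2 to $M_A(\mathcal C+\cdot)$, whose entropy is at most $m_A\log2$. This gives $F_i=q_i+f_i+u_i$, depending only on $\mathcal C$. Put $u=\sum_iu_i$, and do the same for $B$. Write $T=T_{R_A}$ and $T'=T'_{R_B}$.

Given the skeletons and orientations, the two outputs are independent. Moreover,
$$\mathbb P(M_A=i\mid\Phi+\delta_s,R_A)=\mathbb E(TF_i(s)\mid\Phi,R_A).$$
Apply Lemma 3 for fixed orientations and outputs $i,j$. Take absolute values, sum over $i,j$, and average over the orientations. This gives
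$$\mathbb E\,\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le N\sup_t\ \mathbb E\sum_{i,j}|\langle TF_i,\Delta_\theta T'F'_j\rangle|, \tag{6}$$
where $\mathcal C$ is generated from $\Phi$ and $\mathcal C'$ from $\Phi^{\theta,t}$.

The constants $q_i,q'_j$ do not contribute to these inner products. Set
$$D=\sum_i[Tf_i],\quad D'=\sum_j[T'f'_j],\quad V=\sum_i|\Delta_{-\theta}Tf_i|,\quad V'=\sum_j|\Delta_\theta T'f'_j|.$$
Since $u_i,u'_j\ge0$, the sum in (6) is at most
$$\theta DD'+\langle Tu,V'\rangle+\langle V,T'u'\rangle+\langle Tu,\ T'u'+T'u'(\cdot+\theta)\rangle. \tag{7}$$
By (4), $\|V\|^2\le2\theta D^2$. By the Cauchy–Schwarz inequality, Lemma 1(a) and Lemma 2,
$$\mathbb ED^2\le\mathbb E\sum_i\frac{[Tf_i]^2}{q_i}\le\frac{C\Lambda m_A}N. \tag{8}$$
The same bounds hold for $B$.

Given $(\Phi,\Phi^{\theta,t})$, the pairs $(R_A,\mathcal C)$ and $(R_B,\mathcal C')$ are independent. In the expectation of (7) we may therefore replace $Tu$ and $T'u'$ by the conditional means $U$ and $U'$ of Lemma 4. For $m_A=m_B=m$ we obtain
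$$\mathbb E\,\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le C\theta\Lambda m+CN\big(\mathbb E\|U\|^2+\mathbb E\|U'\|^2\big). \tag{9}$$
Lemma 4 applies with $\eta=Cm/(N\log\Lambda)$.

**From testing to estimation.** Let $K$ be a positive integer with $3\varepsilon K\le\pi/2$, and put $\theta_j=3\varepsilon j$ for $0\le j<K$. Up to sign, the corresponding essential matrices are at distance $2\sqrt2\sin(|\theta_i-\theta_j|/2)>2\varepsilon$ for $i\ne j$. An estimate is thus within $\varepsilon$ of at most one of them. Each $R_BO_{\theta_j}$ is uniform, so
$$p(\varepsilon)\le\frac1K+\max_{j<K}\mathbb E\,\mathrm{TV}(\mathbb P_0,\mathbb P_{\theta_j}). \tag{10}$$
We may assume $\varepsilon\Lambda m\le1/100$ and take $K=\lfloor(\varepsilon\Lambda m)^{-1/2}\rfloor$. Then (9), (10) and the first bound of Lemma 4 give (2). The second bound, with $\Lambda=e^2$ and $\eta=Cm/N\ge1/N$, gives (3). If this $\eta$ exceeds one, (3) is trivial. ∎

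### Proof of Theorem 2

Each extractor keeps features independently according to its detector, up to a cap of $100k_A$ or $100k_B$. It outputs their descriptor codes and their directions rounded to within $c\varepsilon$. This meets the budgets. By Markov's inequality, each cap is exceeded with probability at most $0.01$.

The expected number of pairs misclassified by the descriptor test is $O(1/N)$. The number of points kept in both images is Poisson with mean $(\sum_\ell w_\ell)N\,\mathbb E\,g_A(X)g_B(X')$. For large $C$ it is at least eight with probability $0.99$. Choose eight of these points at random. Selection is independent of position, so their direction pairs $(p,p')$ are i.i.d. given the pose, and they satisfy $p^\top\mathbf Ep'=0$.

We show that these eight linear equations have rank eight almost surely. Suppose $\mathbf n(\varphi,h)^\top\mathbf M\,\mathbf n(\varphi,h')=0$ on a set of positive measure. By analyticity, the bilinear form $\mathbf M$ vanishes on every plane containing $e_3$. Every vector lies in such a plane, so $\mathbf M$ is skew-symmetric, say $\mathbf Mv=t\times v$. Then $t$ lies in all these planes, so $\mathbf M$ is a multiple of $J$. Hence each new equation raises the rank almost surely, until the rank is eight.

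The law of the eighth singular value of the $8\times9$ system depends only on the layers. It exceeds some positive constant with probability $0.99$. For small enough $c$, a null vector of the rounded system, scaled to norm $\sqrt2$, is then within $\varepsilon$ of $\pm\mathbf E$. The total failure probability is at most $0.04+O(1/N)$. ∎

### Proof of Theorem 3

(a) The upper bound is Theorem 2. For the lower bound, suppose a scheme with budgets $(m,m)$ has $p(\varepsilon)\ge1/2$.

If $m\le N^{1/3}\log N$, take $\Lambda=N^{1/10}$ in (2). The first term tends to zero, so $N\Gamma^*(m/(N\log N))\ge c$. If $m>N^{1/3}\log N$, the same conclusion follows from $\Gamma^*(N^{-2/3})\ge1/N$. Since $\Gamma^*=O(\Gamma)$, we get $m/\log N\ge k(c)$ for a smaller $c$.

(b) Borell's theorem [16] states that, among functions $g:\mathbb R^d\to[0,1]$ with a given Gaussian mean, the indicator of a half-space maximizes $\mathbb E\,g(X)g(X')$. As $t\to\infty$, integrating the Gaussian densities gives
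$$\mathbb P(X_1>t)\asymp t^{-1}e^{-t^2/2},\qquad \mathbb P(X_1>t,X'_1>t)\asymp t^{-2}e^{-t^2/(1+\rho)}.$$
Hence, uniformly in $d$ and $0<\eta\le1$,
$$\Gamma(\eta)\asymp\eta^{2/(1+\rho)}\big(\log(e/\eta)\big)^{-\rho/(1+\rho)}.$$
It follows that $k(t)\asymp N^{(1-\rho)/2}(\log N)^{\rho/2}$ for every fixed $t>0$. For $\rho>1/3$, the exponent $2/(1+\rho)$ is below $3/2$. So $\Gamma^*=O(\Gamma)$, and (a) applies.

(c) The upper bound follows from Theorem 2 and the same estimate of $k(t)$. Gaussian hypercontractivity [24] states that
$$\mathbb E\,g(X)g'(X')\le\|g\|_r\|g'\|_s\qquad\text{if } r,s\ge1\text{ and }(r-1)(s-1)\ge\rho^2. \tag{11}$$
With $r=s=1+\rho$, it gives $\Gamma(t)\le t^{2/(1+\rho)}\le t^{3/2}$ for $t\le1$. So (3) applies. For $m\le N^{(1-\rho)/2}(\log N)^{-4}$, we have $N\Gamma(m/N)\le(\log N)^{-6}$ and $\varepsilon m\le m/\sqrt N\le(\log N)^{-4}$. Thus $p(\varepsilon)=O(1/\log N)$. ∎

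### Proof of Theorem 4

Write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in(0,\pi/2)$. Put $x=\cos\alpha$, $y=\cos\beta$, and
$$\mathcal I(\alpha,\beta)=\frac{x^2+y^2-2\rho xy}{1-\rho^2}.$$
Direct expansion gives
$$(1-\rho^2)(1-\mathcal I)=\big(\cos(\alpha-\beta)-\rho\big)\big(\rho-\cos(\alpha+\beta)\big). \tag{12}$$

**Sufficiency.** Choose positive $\alpha'<\alpha$ and $\beta'<\beta$, each below $\arccos\rho$, with $\alpha'+\beta'>\arccos\rho$. By (12), $\mathcal I(\alpha',\beta')<1$.

Threshold the first descriptor coordinate at $\cos\alpha'\sqrt{2\log N}$ in $A$ and at $\cos\beta'\sqrt{2\log N}$ in $B$. Then $k_A\le N^{\sin^2\alpha'}$ and $k_B\le N^{\sin^2\beta'}$. Integrating the joint density over the unit square above the thresholds gives
$$N\,\mathbb E\,g_A(X)g_B(X')\ge N^{1-\mathcal I(\alpha',\beta')-o(1)}\to\infty.$$
Theorem 2 applies within the stated budgets.

**Necessity.** Suppose $\alpha+\beta<\arccos\rho$. Then $x,y>\rho$, and $\mathcal I>1$ by (12). Also
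$$a+b\le\sin^2(\alpha+\beta)<1-\rho^2. \tag{13}$$
Fix $K$ in (10), so that $\theta=O(N^{-1/2})$, and take $\Lambda=e^2$. We show that each term of (7) has expectation $o(1/N)$, uniformly over schemes and over $t$ in (6). Letting $K\to\infty$ then finishes the proof.

For $r\ge1$, put $u_{(r)}(p)=\|u(p,\cdot)\|_{L^r(\mu)}$. By Lemma 2, for every context,
$$\|u_{(r)}\|_r\le CN^{-x^2/r},\qquad \|u'_{(s)}\|_s\le CN^{-y^2/s}.$$

*First term.* By (8) and (13), $N\theta\,\mathbb EDD'=O(N^{(a+b-1)/2})\to0$.

*Mixed terms.* We have $V'\le SW'$, where $W'=\sum_j|\Delta_\theta\mathcal A'_{R_B}f'_j|$ retains the descriptor variable. As in (8), $\mathbb E\|W'\|^2\le C\theta N^{b-1}$. Apply (11) at each $(\varphi,\ell)$ with $r=1+\rho^2\ge4/3$ and $s=2$. Minkowski's inequality and Lemma 1(b) give
$$N\,\mathbb E\langle Tu,V'\rangle\le N\big(\mathbb E\|\mathcal A_{R_A}u_{(r)}\|^2\big)^{1/2}\big(\mathbb E\|W'\|^2\big)^{1/2}=O\Big(N^{\frac14+\frac b2-\frac{1-a}{1+\rho^2}}\Big).$$
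By (13), the exponent is at most
$$\frac14-\frac{1-a-b}{1+\rho^2}<\frac14-\frac{\rho^2}{1+\rho^2}\le0.$$
The other mixed term is symmetric.

*Last term.* Take
$$r=\frac{x(1-\rho^2)}{x-\rho y},\qquad s=\frac{y(1-\rho^2)}{y-\rho x}.$$
Then $r,s>1$, $(r-1)(s-1)=\rho^2$, and $x^2/r+y^2/s=\mathcal I$.

View $\mathcal A_Rg$ as a function of $(R,\varphi,\ell)$. This operator is bounded from $L^1$ to $L^1$, from $L^\infty$ to $L^\infty$, and, by Lemma 1(b), from $L^{4/3}$ to $L^2$. By Riesz–Thorin interpolation it maps $L^r$ to $L^{1/\xi(r)}$, where $\xi(r)=2/r-1$ for $r\le4/3$ and $\xi(r)=2/(3r)$ for $r\ge4/3$.

We claim that $\xi(r)+\xi(s)\le1$. This is immediate if $r,s\ge4/3$. If $r<4/3$, then $s>2$, and the claim is equivalent to $r\le3s(r-1)=3(r-1)+3\rho^2$. This holds because $3\rho^2\ge1$. The case $s<4/3$ is symmetric.

Apply (11) and Minkowski's inequality at each $(\varphi,\ell)$, followed by Hölder's inequality. For $\theta'\in\{0,\theta\}$ we get
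$$N\,\mathbb E\langle Tu,T'u'(\cdot+\theta')\rangle\le N\,\mathbb E\big\langle\mathcal A_{R_A}u_{(r)},\ \mathcal A'_{R_B}u'_{(s)}(\cdot+\theta')\big\rangle\le CN^{1-\mathcal I}\to0.$$
∎
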